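# An elementary proof that weak constant rank is necessary for AKKT2 limits to be second-order stationary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix twice continuously differentiable constraints on $\mathbb R^n$ and a feasible point. Suppose that, for every objective function, all limit points of all dual AKKT2 sequences at this point satisfy the weak second-order optimality condition. A theorem of Haeser asserts that the active constraint gradients then have locally constant rank. We give a short direct proof, which uses a dimension count, one convergent subsequence and the Cauchy–Schwarz inequality. No set-valued analysis is needed, and the objective function and tangent multipliers are given by formulas. A direct proof of the known converse is included.

**Keywords:** Sequential optimality conditions, Weak constant rank, Second-order stationarity, Tangent multipliers

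## 1 Introduction

This note concerns the second-order information that survives when the iterates of a constrained optimization method converge. Many second-order methods produce sequences satisfying the AKKT2 condition of Andreani, Haeser, Ramos and Silva [3]. One would like the primal-dual limits of these sequences to satisfy the weak second-order optimality condition (WSOC). They do so under the weak constant rank property (WCR) of Andreani, Martínez and Schuverdt [4]; see [3] and [8, Proposition 4].

The main result of Haeser [8, Proposition 5] is that WCR is also necessary, if this conclusion is to hold for every objective function. The argument in [8] first translates WCR into the inner semicontinuity of a perturbed critical subspace. The translation combines a duality theorem for limits of cones [5, Theorem 1.1.8] with a characterization of constant rank [6, Proposition 3.2.9], and it reappears in the conic setting in [7, Lemma 3.1]. A direction at which inner semicontinuity fails is then used to build an objective function. We know of no other proof of the necessity of WCR.

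Our proof keeps the plan of [8], which is to use a quadratic objective that is stationary at the given point, vanishing dual multipliers and large tangent multipliers. The simplification comes from the choice of direction. Where the rank jumps, some unit vector of the critical subspace is a linear combination of the perturbed gradients. A limit of these vectors defines the objective, and the squared norms of the coefficient vectors serve as tangent multipliers. One inequality then verifies the second-order part of AKKT2 in all directions at once.

The definitions are recalled in Section 2 and the proofs are in Section 3. Section 4 compares the argument with the original one, and Section 5 concludes.

## 2 Second-order optimality conditions

We work with the problem

$$
\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,
$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. The Lagrangian is $L(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x)$, and its derivatives are taken in $x$. Vector norms are Euclidean, and $\lambda_{\min}$ denotes the smallest eigenvalue of a symmetric matrix.

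Throughout, $x^*$ is a fixed feasible point and $A(x^*)=\{i\mid g_i(x^*)=0\}$. Let $J(x)$ be the matrix with rows $\nabla h_i(x)^T$, $i=1,\dots,m$, and $\nabla g_i(x)^T$, $i\in A(x^*)$. The *critical subspace* is

$$
S(x^*)=\ker J(x^*).
$$

We say that *WCR holds* at $x^*$ if $\operatorname{rank}J(x)$ is constant on a neighborhood of $x^*$. Rows that are linearly independent at $x^*$ stay independent nearby, so in every case

$$
\operatorname{rank}J(x)\ge\operatorname{rank}J(x^*)\quad\text{for all }x\text{ near }x^*. \tag{2.1}
$$

A pair $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ is a *Lagrange multiplier* if $\nabla L(x^*,\lambda,\mu)=0$ and $\mu^Tg(x^*)=0$. We say that *WSOC holds* at $(x^*,\lambda,\mu)$ if, in addition,

$$
d^T\nabla^2L(x^*,\lambda,\mu)\,d\ge0\quad\text{for all }d\in S(x^*).
$$

**Definition 1 ([3]).** The point $x^*$ is an *AKKT2 point* if there are a *primal* sequence $x^k\to x^*$, a *dual* sequence $(\lambda^k,\mu^k)\in\mathbb R^m\times\mathbb R^p_+$ and a *tangent* sequence $(\theta^k,\eta^k)\in\mathbb R^m_+\times\mathbb R^p_+$, with $\mu_i^k=\eta_i^k=0$ for $i\notin A(x^*)$ and large $k$, such that

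$$
\nabla L(x^k,\lambda^k,\mu^k)\to0\qquad\text{and}\qquad\liminf_{k\to\infty}\lambda_{\min}(M_k)\ge0, \tag{2.2}
$$

where

$$
M_k=\nabla^2L(x^k,\lambda^k,\mu^k)+\sum_{i=1}^m\theta_i^k\nabla h_i(x^k)\nabla h_i(x^k)^T+\sum_{i=1}^p\eta_i^k\nabla g_i(x^k)\nabla g_i(x^k)^T.
$$

These requirements are preserved when passing to a subsequence.

## 3 Main results

We begin with the sufficiency of WCR, which is included only to complete the characterization and is not used later. The idea of approximating a critical direction by vectors in $\ker J(x^k)$ goes back to [4].

**Proposition 1 ([8, Proposition 4]).** *If WCR holds at $x^*$, then WSOC holds at $(x^*,\lambda,\mu)$ for every limit point $(\lambda,\mu)$ of a dual AKKT2 sequence associated with $x^*$.*

**Proof:** Pass to a subsequence with $(\lambda^k,\mu^k)\to(\lambda,\mu)$. By continuity, $(\lambda,\mu)$ is a Lagrange multiplier.

Select rows of $J$ that form a basis of its row space at $x^*$, and let $B(x)$ be the corresponding submatrix. Near $x^*$ these rows stay independent, so by WCR they span the row space of $J(x)$. Given $d\in S(x^*)$, define for large $k$

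$$
d^k=d-B(x^k)^T\big(B(x^k)B(x^k)^T\big)^{-1}B(x^k)\,d,
$$

with $d^k=d$ if the rank is zero. Then $B(x^k)d^k=0$, hence $J(x^k)d^k=0$. Also $d^k\to d$, because $B(x^*)d=0$. For large $k$ we therefore have

$$
(d^k)^T\nabla^2L(x^k,\lambda^k,\mu^k)\,d^k=(d^k)^TM_kd^k\ge\lambda_{\min}(M_k)\|d^k\|^2,
$$

and (2.2) gives $d^T\nabla^2L(x^*,\lambda,\mu)d\ge0$. □

We now come to the main theorem.

**Proposition 2 ([8, Proposition 5]).** *Let $x^*$ be feasible. Suppose that, for every objective function $f$ for which $x^*$ is an AKKT2 point, WSOC holds at $(x^*,\lambda,\mu)$ for every limit point $(\lambda,\mu)$ of every associated dual sequence. Then WCR holds at $x^*$.*

**Proof:** Suppose that WCR fails. By (2.1), there are points $x^k\to x^*$ at which $J_k=J(x^k)$ has larger rank than $J(x^*)$. The dimensions of the subspaces $\operatorname{range}J_k^T$ and $\ker J(x^*)$ then add up to more than $n$, so they share a unit vector:

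$$
d^k=J_k^Ty^k\in S(x^*),\qquad\|d^k\|=1. \tag{3.1}
$$

After passing to a subsequence, $d^k$ converges to a unit vector $d\in S(x^*)$. Set

$$
f(x)=-\tfrac12\big(d^T(x-x^*)\big)^2,\qquad(\lambda^k,\mu^k)=(0,0),
$$

and take $\theta_i^k=\|y^k\|^2$ for $i=1,\dots,m$, $\eta_i^k=\|y^k\|^2$ for $i\in A(x^*)$, and $\eta_i^k=0$ otherwise.

Then $\nabla L(x^k,0,0)=\nabla f(x^k)\to0$. For every unit vector $v$, the Cauchy–Schwarz inequality gives $|v^Td^k|=|(J_kv)^Ty^k|\le\|y^k\|\,\|J_kv\|$, and so

$$
v^TM_kv=\|y^k\|^2\|J_kv\|^2-(v^Td)^2\ \ge\ (v^Td^k)^2-(v^Td)^2\ \ge\ -2\|d^k-d\|. \tag{3.2}
$$

The right-hand side is independent of $v$ and tends to zero. Thus $x^*$ is an AKKT2 point with dual sequence identically zero. But $d\in S(x^*)$ and $d^T\nabla^2L(x^*,0,0)d=-1$, so WSOC fails at $(x^*,0,0)$, contrary to the hypothesis. □

The proof uses the hypothesis only for the zero dual sequence and for concave quadratic objectives with a rank-one Hessian. The AKKT2 point it produces is a global maximizer of the objective.

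## 4 Discussion

The dimension count in (3.1) is the familiar one from the proof of the Courant–Fischer theorem. Here it replaces the characterization of WCR by inner semicontinuity, together with the two results from [5, 6] on which that characterization rests. The change of coordinates and the selection of a particular constraint made in [8] are not needed either. Nor do we use the subspace form of AKKT2 [8, Proposition 1], which depends on the Finsler–Debreu lemma, since (3.1) already supplies the tangent multipliers.

The choice (3.1) also takes care of a step that is incomplete in the preprint version of [8], the version to which our comparison refers. There, $d$ is any critical direction that is not a limit of vectors in $\ker J(x^k)$. Coordinates are chosen so that $d=e_1$, the objective has Hessian $\operatorname{diag}(-1,1,\dots,1)$, and curvature is checked separately along $d$ and on $d^\perp$. These two checks do not control the remaining directions, as the following example shows.

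**Example 1.** In $\mathbb R^2$, take the single constraint $h(x)=\frac12(x_1-2x_2)^2=0$, with $x^*=0$ and $x^k=(1/k,0)$. Then $S(x^*)=\mathbb R^2$, while $\ker J(x^k)$ is spanned by $w=(2,1)$. Hence $e_1$ is a critical direction that is not a limit of vectors in these kernels. However, $\nabla h(x)^Tw=0$ and $\nabla^2h(x)w=0$ for all $x$. With objective Hessian $\operatorname{diag}(-1,1)$, we get $w^TM_kw=-3$ for every choice of sequences, so $x^*$ is not an AKKT2 point.

In contrast, (3.1) forces $d=\pm(1,-2)/\sqrt5$. This gives $f=-h/5$, $\theta^k=k^2/5$ and $M_k=0$.

The tangent multipliers in our proof tend to infinity. Indeed, (3.1) gives $1=(y^k)^T\big(J_k-J(x^*)\big)d^k$, while $J_k\to J(x^*)$. The freedom to let them grow matters. For instance, Proposition 2 becomes false if its hypothesis is imposed only on the CAKKT2 sequences of [9], which satisfy $\theta_i^kh_i(x^k)^2\to0$ among other complementarity requirements.

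**Example 2.** In $\mathbb R^2$, take $h_1(x)=x_1$ and $h_2(x)=x_1(1+x_2)$, with $x^*=0$. Since $\det J(x)=x_1$, WCR fails. The critical subspace is spanned by $e_2$, and for any objective function

$$
e_2^TM_ke_2=e_2^T\nabla^2L(x^k,\lambda^k)\,e_2+\theta_2^k(x_1^k)^2.
$$

If $\theta_2^kh_2(x^k)^2\to0$, the last term tends to zero. By (2.2), WSOC then holds at every limit point of the dual sequence.

Convergence results for augmented Lagrangian methods that exploit the particular form of their sequences can be found in [1, 2].

## 5 Concluding remarks

Propositions 1 and 2 together recover Haeser's characterization: WCR holds exactly when, for every objective function, all limit points of dual AKKT2 sequences satisfy WSOC. Necessity reduces to one fact of linear algebra. A jump in rank places a critical direction in the span of the nearby active gradients, and sufficiently large tangent multipliers cancel a negative rank-one term in that direction.

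## References

[1] R. Andreani, G. Haeser, M. da Rosa and T. P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373, 2026.

[2] R. Andreani, G. Haeser, R. W. Prado, M. L. Schuverdt and L. D. Secchin. Global convergence of a second-order augmented Lagrangian method under an error bound condition. Optimization Online, 2024, revised 2025.

[3] R. Andreani, G. Haeser, A. Ramos and P. J. S. Silva. A second-order sequential optimality condition associated to the convergence of optimization algorithms. *IMA Journal of Numerical Analysis*, 37:1902–1929, 2017.

[4] R. Andreani, J. M. Martínez and M. L. Schuverdt. On second-order optimality conditions for nonlinear programming. *Optimization*, 56:529–542, 2007.

[5] J.-P. Aubin and H. Frankowska. *Set-Valued Analysis*. Birkhäuser, 1990.

[6] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Volume I. Springer, 2003.

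[7] E. H. Fukuda, G. Haeser and L. M. Mito. On the weak second-order optimality condition for nonlinear semidefinite and second-order cone programming. *Set-Valued and Variational Analysis*, 2023. Numbering follows arXiv:2208.03076.

[8] G. Haeser. Some theoretical limitations of second-order algorithms for smooth constrained optimization. *Operations Research Letters*, 46:295–299, 2018. Numbering and comments refer to the preprint version.

[9] G. Haeser. A second-order optimality condition with first- and second-order complementarity associated with global convergence of algorithms. *Computational Optimization and Applications*, 70:615–639, 2018.
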